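# Guided Propagation: Ranking the Answers of Path-Shaped Queries and Counting NFA Words in Time $m^{1+\eta}\,k^{O(1/\eta)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagation scores are cheap substitutes for query probabilities, but they can be wrong by an unbounded factor. This paper shows that, for path-shaped queries, the probabilities themselves can be approximated with almost the same dependence on the data. We study networks of size $m$ with $k$ independent layers. Each edge is open with probability at least $1/2$, and the edges within a layer may have any efficiently samplable correlations. For every $\eta\in(0,1]$, a randomized algorithm approximates the reliabilities of *all* nodes within $1\pm\varepsilon$ in time $m^{1+\eta}k^{O(1/\eta)}\varepsilon^{-3-\eta}$, up to logarithmic factors. This is $m^{1+o(1)}$ when $k$ and $1/\varepsilon$ are $m^{o(1)}$. The result ranks all answers of self-join-free conjunctive queries with a path decomposition of width one, in time polynomial in the query and in the bit length of the probabilities. It also approximates the number of words of length $\ell$ accepted by a nondeterministic automaton of size $m$ in time $m^{1+o(1)}$, for fixed $\varepsilon$ and $\ell=m^{o(1)}$. The best earlier bounds we know are cubic in the number of states.

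## 1 Introduction

A probabilistic database should rank query answers by probability at a cost close to that of ordinary query evaluation. Exact probabilities are #P-hard [5]. Sampling possible worlds does not see rare answers, and the Karp–Luby method [12] works on the lineage, which can be far larger than the database.

Gatterbauer and Suciu [8] therefore replace the probability, or *reliability*, by a *propagation score*. This score is an upper bound computed by ordinary query plans, and it ranks well in their experiments. It has two costs: the number of plans is exponential in the query, and the error is not bounded.

**Example 1 (Propagation can be far off).** Let $q \,{:}{-}\, R(x),S(x,y),T(y)$. Join one $R$-tuple of probability $p$ to $t$ certain $T$-tuples through certain $S$-tuples. Add a disjoint mirror image, with the roles of $R$ and $T$ exchanged. The reliability is at most $2p$. Each minimal plan dissociates one uncertain tuple into $t$ copies, so the propagation score is at least $1-(1-p)^t$. For $p=t^{-2}$ the ratio is $\Omega(t)$. ∎

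We ask whether reliability has to be given up to obtain a nearly linear algorithm. The main obstacle appears in the step from graphs to hypergraphs that motivates [8].

**Example 2 (A chain of hyperedges).** Consider
$$q(x_k)\,{:}{-}\,T_1(x_0,y_1,x_1),R_1(y_1),\dots,T_k(x_{k-1},y_k,x_k),R_k(y_k).$$
Its witnesses are paths in a layered network. However, one tuple of $R_i$ switches many edges at once, so algorithms for independent edges do not apply. Read $x_i$ as a state and $y_i$ as a letter. With certain $T_i$ and uniformly tiny probabilities in the $R_i$, the reliability essentially counts the distinct words of a nondeterministic automaton. ∎

Our method propagates *sets of reached nodes*, called particles. For a single answer $w$, a set should be sampled at a rate proportional to its chance of reaching $w$. Doing this separately for every answer takes quadratic time.

Instead, we average the normalized rates over all answers and call the average the *guide*. The rate that one answer needs exceeds the guide by at most a polynomial factor. If we round the running maximum of this factor to powers of $m^{\Theta(\eta)}$, it changes only $O(1/\eta)$ times along the network. Thus $k^{O(1/\eta)}$ sampling schedules serve all answers. For each schedule, a pruning rule limits the number of particles that visit any one node.

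*Contributions and outline.*

1. We state the main theorem and derive its consequences for queries and automata (Section 2).
2. We define guided propagation and show that it estimates the reliability of every set of nodes in a layer within a factor $k^{O(1/\eta)}$ (Section 3).
3. We compute the guide by the same procedure on the reversed network. The errors do not accumulate when the two directions alternate (Section 4).
4. We remove the remaining factor for all answers at once (Section 5).

The longer proofs are in the appendix.

## 2 Technical background

### 2.1 Layered networks

A *layered network* of depth $k\ge2$ has node sets $V_0,\dots,V_k$, edge sets $E_i$ from $V_{i-1}$ to $V_i$, and a source $s\in V_0$. Its size $m$ is the number of nodes and edges. A *world* declares a random subset of each $E_i$ open. We assume:

- the $k$ random subsets are independent;
- every edge is open with probability at least $1/2$;
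- a fresh sample of the joint states of any list of edges in one layer can be drawn in time linear in the list, up to logarithmic factors.

For $A\subseteq V_i$ and $U\subseteq V_j$ with $i\le j$, let $P(A,U)$ be the probability of an open path from $A$ to $U$. The *reliability* of $U$ is $r(U)=P(\{s\},U)$. We omit braces around single nodes. Arithmetic operations and draws of uniform or exponential variables have unit cost.

**Theorem 3 (All reliabilities).** Given a layered network, $\varepsilon,\delta\in(0,1)$ and $\eta\in(0,1]$, one can compute estimates that, with probability at least $1-\delta$, lie in $(1\pm\varepsilon)\,r(v)$ for every node $v$. The running time is
$$m^{1+\eta}\,k^{O(1/\eta)}\,\varepsilon^{-3-\eta}\,\log(2/\delta)\,\operatorname{polylog}(m/\varepsilon),$$
where the hidden constants are absolute.

Choosing $\eta=\min\{1,\sqrt{\log k/\log(m/\varepsilon)}\}$ gives time
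$$m\,\varepsilon^{-3}\,k^{O(1)}\,2^{O(\sqrt{\log k\,\log(m/\varepsilon)})}\,\log(2/\delta).$$

### 2.2 Queries and automata as networks

A *path decomposition of width $h$* of a conjunctive query is a sequence of sets of variables, called bags, with four properties:

- the variables of every atom lie in one bag;
- every variable occurs in consecutive bags;
- every bag is covered by at most $h$ atoms;
- the last bag contains the head variables.

Star queries, chain queries with one free end, and the query of Example 2 have width one.

**Corollary 4 (Ranking).** Let $q$ be a self-join-free conjunctive query of size $k$, given with a path decomposition of width $h$ and at most $k$ bags. Consider a tuple-independent database with $N$ tuples, each of probability at least $2^{-\lambda}$ for an integer $\lambda\ge1$. With probability $1-\delta$, the probabilities of all answers can be approximated within $1\pm\varepsilon$ in time
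$$N^{h(1+\eta)}(k\lambda)^{O(1/\eta)}\varepsilon^{-3-\eta}\log(2/\delta),$$
up to logarithmic factors. In particular, any two answers whose probabilities differ by a factor above $(1+\varepsilon)/(1-\varepsilon)$ are ranked correctly.

*Proof.* For each bag, join its covering relations and project onto the bag. This gives at most $N^h$ rows, which form a layer. Connect consecutive bags by certain edges, through a layer that holds the values of their common variables. Connect $s$ to the first bag, and the last bag to its head values.

Assign each atom to one bag that contains its variables. Write each tuple as a conjunction of $\lambda$ independent coins of probability at least $1/2$. For each assigned atom, extend every row of the bag by a path of $\lambda$ edges that test the coins of the matching tuple. Drop rows without a matching tuple.

Different layers use different coins because $q$ has no self-joins. Open paths to a head value are exactly its witnesses. The depth is $O(k\lambda)$ and the size is $O(k\lambda N^h)$, so Theorem 3 applies. ∎

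**Corollary 5 (#NFA).** Let an NFA have $m$ states and transitions in total. With probability $1-\delta$, the number of accepted words of length $\ell$ can be approximated within $1\pm\varepsilon$ in time
$$m^{1+\eta}(\ell\log m)^{O(1/\eta)}\varepsilon^{-3-\eta}\log(2/\delta),$$
up to logarithmic factors. The same computation approximates the number of words that lead to each state.

*Proof.* Encode the letters that occur with $a=O(\log m)$ bits each. Unroll the automaton, replacing each transition by a path of $a$ edges. Each layer draws one fair bit and opens the edges that match it. Add a source and a sink with certain edges. The count is $2^{a\ell}$ times the reliability of the sink, and likewise for each state. ∎

### 2.3 Three inequalities

Delete the nodes that $s$ cannot reach even when all edges are open. Give every remaining node outside $V_k$ a private path of certain edges to a new node of $V_k$. Let $n=O(km)$ be the new size. Every node $u$ now surely reaches a node $\bar u\in V_k$ with $r(\bar u)=r(u)$. It therefore suffices to treat the last layer.

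We will also run the algorithm backwards, so we put positive weights $\alpha$ on $V_0$ and $\beta$ on $V_k$. Define
$$F(U)=\sum_{a\in V_0}\alpha_aP(a,U),\qquad G(A)=\sum_{w\in V_k}\beta_wP(A,w).$$

**Lemma 6 (Basic inequalities).** Let $\emptyset\ne A\subseteq V_i$, $U\subseteq V_j$ and $u\in V_j$, where $i\le j$.

(a) If $i<j$ and $X$ is the set of open successors of $A$, then $\mathbb E\,P(X,U)=P(A,U)$, and always $P(X,U)\le2P(A,U)$. For $i<k$, the same holds with $G(\cdot)$ in place of $P(\cdot,U)$.

(b) $P(A,U)\cdot\min_{v\in A}F(v)\le F(U)$.

(c) $P(A,u)\,G(u)\le G(A)$.

*Proof.* The equality in (a) follows from independence of the layers. For the inequality, fix a possible value of $X$ and the edges after $V_{i+1}$. If some $v\in X$ reaches $U$, choose an edge from $A$ to $v$. In a fresh sample it is open with probability at least $1/2$. The claims for $G$ follow by linearity.

For (b), fix the edges after $V_i$. If some $v\in A$ reaches $U$, the earlier layers contribute at least $F(v)$.

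For (c), concatenate paths at $u$ and use independence. ∎

## 3 Guided propagation

Two positive numbers are *$B$-close* if their ratio lies in $[1/B,B]$. We fix $L=1+\lceil4/\eta\rceil$ and $c=10^{12}$, and use these parameters:

| Parameter | Value | Role |
|---|---|---|
| $K$ | $(k+2)^L$ | bound on the number of schedules |
| $B_0$ | $10K$ | accuracy produced |
| $B$ | $2B_0^3$ | accuracy required |
| $D$ | $\lceil(ck^3n^2B^6\varepsilon^{-2})^{1/(L-1)}\rceil$ | ratio between gears |
| $H$ | $2\cdot10^4k^2DB^4\varepsilon^{-2}$ | range of detectable values |
| $C$ | $ck^5D^2B^7\varepsilon^{-3}$ | pruning threshold |
| $J$ | least odd integer $\ge ck^2\ln(n/\varepsilon)$ | number of repetitions |

Note that $D^L\ge10^4kHn^2B^2$ and $C\le k^{O(L)}(n/\varepsilon)^{\eta}\varepsilon^{-3}$.

### 3.1 Particles and gears

**Definition 7 (Balanced instance).** A *balanced instance* consists of a network, weights $\alpha,\beta$, and node scores $f$, such that $\sum_a\alpha_aG(a)\le1$ and, for every node $u$,
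$$f(u)\text{ is }B\text{-close to }F(u),\qquad F(u)G(u)\ge\frac1{nB}.$$
A *guide* is any nonnegative function $\hat G$ on the nonempty subsets of layers. It *errs* on $X$ if $\hat G(X)$ is not $B$-close to $G(X)$.

In this section the instance and the guide are fixed. An *arrival* $(X,\nu,d)$ and a *particle* $(A,\mu,d)$ each consist of a subset of a layer, a sampling rate, and a *gear* $d\in\{0,\dots,L\}$. The *weight* of a particle is $1/\mu$.

> **Algorithm 1 (One run).** Start with given arrivals of gear 0 in one layer.
>
> 1. For each arrival $(X,\nu,d)$ and **each** $d'\in\{d,\dots,L\}$, set
> $$\mu=D^{d'}\hat G(X),\qquad A=\{u\in X:\mu f(u)\le C\}.$$
> If $A\neq\emptyset$, create $\lfloor\mu/\nu\rfloor$ or $\lceil\mu/\nu\rceil$ particles $(A,\mu,d')$, with mean $\mu/\nu$.
> 2. Each particle outside the last layer samples the edges leaving $A$ afresh. If the set $X'$ of open successors is nonempty, the particle produces the arrival $(X',\mu,d')$.

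The *standard start* has one arrival $(\{a\},1/\alpha_a,0)$ for each $a\in V_0$. For any start, define
$$\Phi(U)=\sum P(X,U)/\nu,\qquad\Gamma=\sum G(X)/\nu,$$
where the sums range over the start arrivals. The standard start has $\Phi=F$ and $\Gamma\le1$. Let $W(U)$ be the total weight of the particles whose sets meet $U$.

Fix any rule that selects one gear for each arrival. A *trajectory* follows this rule without copying: from $X_i$ it computes $\mu_i$ and $A_i$, and then samples $X_{i+1}$. It ends if a set is empty or a rate is zero. Quantities in layers that it does not reach count as zero.

Write $\int$ for the expectation over trajectories, summed over the start arrivals with weights $1/\nu$. Copying preserves expected weight. By induction on the layer,
$$\mathbb E\sum_{\pi}\frac{\varphi(\text{history of }\pi)}{\mu(\pi)}=\int\varphi\cdot\mathbf 1[A_i\ne\emptyset,\ \mu_i>0],\tag{1}$$
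where $\varphi\ge0$ and $\pi$ ranges over the particles of layer $i$ whose ancestry follows the rule. Pruning only shrinks sets, so Lemma 6(a) gives
$$\int P(X_i,U)\le\Phi(U).\tag{2}$$

**Lemma 8 (Overcount and load).** For every guide, $\mathbb E\,W(U)\le K\Phi(U)$. The expected number of particles containing a node $u$ is at most $KC\,\Phi(u)/f(u)$. For the standard start this is at most $KCB$.

*Proof.* A nondecreasing gear sequence is determined by when, if ever, it first reaches or passes each of $1,\dots,L$. So there are at most $K$ sequences. Apply (1) and (2) to each of them. For the first claim take $\varphi=\mathbf 1[A_i\cap U\ne\emptyset]$. For the second take $\varphi=\mu_i\mathbf 1[u\in A_i]\le(C/f(u))\mathbf 1[u\in X_i]$. ∎

### 3.2 Controlled trajectories

The load bound holds by construction. We must show that pruning leaves enough particles for every target.

Fix $U\subseteq V_j$ and $\tau>0$. A *controller* names a *demand* $z_i\ge0$ at each arrival. The demand may depend on the history and, except at the start, on fresh randomness. The controller selects the least available gear with $D^{d}\hat G(X_i)\ge z_i$, or gear $L$ if there is none.

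For the analysis, we also *stop* a trajectory at certain arrivals, depending on its history. We always stop it if $\hat G$ errs on $X_i$ or if $\mu_i<P(X_i,U)/\tau$. Let $W^\circ$ be the part of $W(U)$ from particles whose ancestry obeys the controller and is never stopped. Define
$$M_i=\int\mu_i\,\mathbf 1[\text{not stopped at or before }i],\qquad\Lambda=\sum_{i\le j}\int P(X_i,U)\,\mathbf 1[\text{stopped at }i].$$

**Lemma 9 (Controlled trajectories).**

(a) $M_i\le B\Gamma+DB^2\sum_{t\le i}\int z_t$.

(b) $0\le\Phi(U)-\mathbb E\,W^\circ\le\Lambda+\dfrac{B\,F(U)}{C}\sum_{i\le j}M_i$.

(c) $\operatorname{Var}W^\circ\le4k\tau\,\Phi(U)$.

(d) Suppose that $\tau\ge F(U)/(10^4kH)$ and $\hat G$ does not err on $X_i$. Then $z_i\ge P(X_i,U)/\tau$ implies $\mu_i\ge P(X_i,U)/\tau$.

Part (a) is the central point. The controller never lowers its gear, yet its expected rate stays comparable to the sum of its expected demands. By (b), a small expected rate means that pruning loses little.

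### 3.3 Coverage

Our guides will err on a few sets. Given a world, the *offshoots* of $X$ are $X$ itself and the nonempty sets obtained from it by repeating the following step: keep the nodes whose score is at most some threshold, then take their open successors. Each step has at most $n$ nonempty outcomes, so there are at most $n^{k+1}$ offshoots. They do not depend on the guide.

Let $\Delta(X,U)$ be the probability, over the world, that $X$ reaches $U$ and $\hat G$ errs on some offshoot of $X$. Suppose that the instance is fixed and that a random guide errs on each fixed set with probability at most $\delta'$. A union bound gives
$$\mathbb E\,\Delta(X,U)\le n^{k+1}\delta'\,P(X,U).\tag{3}$$

**Theorem 10 (Coverage).** Suppose that a start satisfies
$$\Gamma\le2B,\qquad\Phi(U)\ge F(U)/H,\qquad\sum\Delta(X,U)/\nu\le\Phi(U)/100.$$
Then $W(U)\ge\Phi(U)/2$ with probability at least $0.92$.

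The run does not know $U$. It tries all gear sequences, and these include the ones that a controller for $U$ would choose.

## 4 Computing the guide

### 4.1 From a run to an oracle

We compress a run by Cohen's random-rank method [4]. Each particle draws an independent unit exponential $\xi$. Each node stores the maximum of $1/(\mu\xi)$ over the particles that contain it, or zero if there are none. The maximum stored over $U$ is then distributed as $W(U)/\xi$.

Perform $J$ runs from the standard start, and let $\hat F(U)$ be the median of the $J$ maxima. A query to $\hat F$ takes time $O(J|U|)$.

**Proposition 11 (Transfer).** Fix a balanced instance. Suppose that a random guide errs on each fixed set with probability at most $\delta'$. Then, for each fixed nonempty $U$, the value $\hat F(U)$ is $B_0$-close to $F(U)$ except with probability
$$100\,n^{k+1}\delta'+e^{-J/8}.$$

*Proof.* By (3) and Markov's inequality, Theorem 10 applies except with probability $100n^{k+1}\delta'$. Fix a guide for which it applies. By Lemma 8, one maximum exceeds $B_0F(U)$ with probability at most $\mathbb E\,W(U)/(B_0F(U))\le0.1$. It falls below $F(U)/B_0$ with probability at most $0.08+e^{-B_0/2}$. The sum is below $1/4$, so Hoeffding's inequality bounds the failure probability of the median by $e^{-J/8}$. ∎

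Thus a $B$-accurate oracle for $G$ yields a *more* accurate oracle for $F$. Reversing the network exchanges $F$ and $G$.

### 4.2 Alternating the two directions

Let network $t$ use the true distribution in its first $t$ edge layers and open all later edges. Denote its probabilities by $P_t$ and $r_t$. A path uses at most one edge of layer $t$. Conditioning on the other layers therefore gives
$$P_{t-1}/2\le P_t\le P_{t-1}.\tag{4}$$

Network 0 is deterministic. From there we move one layer at a time, alternating forward and backward applications of Proposition 11. The gap between $B_0$ and $B$ absorbs the change at each step.

**Theorem 12 (Guide).** There is a procedure with the following guarantees.

- With probability at least $0.99$, it finds weights $\beta$ and scores $f$ that make the input network balanced, with $\alpha_s=1$.
- Conditional on any such successful computation, it builds a guide that errs on each fixed set with probability at most $\delta_*=\varepsilon/(10^4n^{k+2})$ and answers a query $X$ in time $O(J|X|)$.
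- The expected time until it finishes or first computes an inaccurate score is at most $nC\,k^{O(L)}\operatorname{polylog}(n/\varepsilon)$.

## 5 From coarse scores to reliabilities

We now use the instance and guide of Theorem 12, so $F=r$. The weight $W(w)$ can count a world once for each gear sequence. To remove this overcount, we give each answer $w$ a controller that the algorithm can evaluate. The controller needs only a coarse estimate of $P(X,w)$, and further runs supply such estimates for all $w$ together.

Put
$$\tau_w=\frac{\varepsilon^2f(w)}{10^4kB},\qquad\gamma=\frac1{2kDB^2}.$$

> **Algorithm 2 (All answers).**
>
> 1. Perform one *main run* of Algorithm 1 from the standard start.
> 2. For each arrival $(X,\nu,d)$ of the main run after layer 0, perform $J$ independent *pilot runs* from the single arrival $(X,\nu,0)$. Let $Y(w)$ be the median of their values $W(w)$. Store only the nonzero values.
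> 3. The controller of $w\in V_k$ demands $Bf(w)/\tau_w$ at the start, and $\nu\,(2Y(w)/\tau_w+\gamma)$ at each later arrival.
> 4. Output $\hat r(w)$, the total weight of the main particles that contain $w$ and whose ancestry obeys this controller.

**Theorem 13 (Accuracy).** For a balanced instance and a random guide as in Theorem 12, every $w\in V_k$ satisfies
$$\mathbb E\,|\hat r(w)-r(w)|\le0.08\,\varepsilon\,r(w).$$
The expected time of Algorithm 2 is at most $nC\,k^{O(L)}\operatorname{polylog}(n/\varepsilon)$.

*Proof of Theorem 3.* Run the procedure of Theorem 12 and then Algorithm 2. Abort, returning zeros, after 100 times the sum of the two expected time bounds. By Markov's inequality, each fixed $w$ receives a $(1\pm\varepsilon)$-estimate except with probability $0.01+0.01+0.08$. Take the median of $O(\log(n/\delta))$ independent executions at each node. The time bound follows from $n=O(km)$ and the bound on $C$. ∎

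## 6 Related Work

*Probabilistic databases.* The contrast between reliability and propagation, its passage from layered graphs to hypergraphs, and the goal of ranking all answers come from Gatterbauer and Suciu [8]. Their method is deterministic, runs in SQL, and covers all self-join-free queries. Ours has none of these three properties, but it has a relative error guarantee. Van Bremen and Meel [3] give an approximation scheme that is polynomial in both query and data for self-join-free queries of bounded hypertree width. Corollary 4 covers fewer queries and brings the data exponent arbitrarily close to the width of the path decomposition.

*Counting words.* Arenas, Croquevielle, Jayaram and Riveros [2] gave the first FPRAS for #NFA. Meel, Chakraborty and Mathur [13] made it faster. For $Q$ states and a fixed alphabet, Meel and de Colnet [14] reach $O(\ell^2Q^3\log(\ell Q)\,\varepsilon^{-2})$. Vatsa and Eiers [16] remove the logarithm, and obtain a bound quadratic in the circuit size for #DNNF. These bounds depend better on $\ell$ and $\varepsilon$ than ours. Since $Q^3=\Omega(m^{3/2})$, Corollary 5 improves on them whenever $\ell$ and $1/\varepsilon$ are at most a sufficiently small power of $m$. Lemma 6(b) is a relative of the injection lemma that [16] credits to Meel and de Colnet.

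*Network reliability.* Feng and Guo [7] treat acyclic graphs. Feng, Fu and Guo [6] treat arbitrary directed graphs in time $\tilde O(|V||E|\varepsilon^{-2})$. Their algorithm restarts saved explorations and skips vertices that are already resolved, which resembles our pruning. Both papers assume independent edges and do not cover Example 2.

*Sampling techniques.* Splitting weighted samples goes back to Kahn and Harris [11]; see also [1]. Sinclair and Jerrum [15] turn coarse counts into accurate ones. Re-estimating weights along a slowly changing instance follows Jerrum, Sinclair and Vigoda [10]. Iteratively learned guides appear in particle filtering [9]. The new ingredient here is the small family of gear sequences that serves all targets under one pruning rule.

## 7 Conclusions and Outlook

For short layered networks, even with correlations inside the layers, all reliabilities can be approximated in almost linear time. This gives a ranking guarantee for path-shaped queries and an almost linear approximation scheme for #NFA on short words.

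The result is asymptotic. Its constants and powers of $k$ are large, and we make no claim about practical speed. Two questions remain open. The first is whether the factor $m^\eta$ can be replaced by a polylogarithmic one while keeping a polynomial dependence on $k$. The second is whether the bound extends from paths to all acyclic queries.

## A Section 3.2: Proof of Lemma 9 (Controlled trajectories)

**(a)** Consider a trajectory that is not stopped at or before layer $i$. The guide has not erred on it. If $d_i=0$, then $\mu_i\le BG(X_i)$.

Otherwise, let $t\le i$ be the last layer in which the gear increased. The next lower gear was available and did not meet the demand, so $D^{d_t-1}\hat G(X_t)<z_t$. Hence
$$\mu_i\le Dz_t\,\frac{\hat G(X_i)}{\hat G(X_t)}\le DB^2z_t\,\frac{G(X_i)}{G(X_t)}.$$
In either case,
$$\mu_i\le BG(X_i)+DB^2\sum_{t\le i}z_t\,\frac{G(X_i)}{G(X_t)}.$$
Condition on the history up to and including $z_t$. By Lemma 6(a) and monotonicity of $G$, the expectation of $G(X_i)$ is at most $G(X_t)$. Likewise $\int G(X_i)\le\Gamma$. Integrating proves (a).

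**(b)** By (1), $\mathbb E\,W^\circ$ is the integral of $P(A_j,U)$ over unstopped trajectories. By (2), it is at most $\Phi(U)$.

Sampling a layer preserves the expectation of $P(\cdot,U)$, so only stopping and pruning reduce it. Stopping removes $\Lambda$ in total. Pruning in layer $i$ removes at most $P(X_i\setminus A_i,U)$. Every pruned node has $F(u)\ge f(u)/B>C/(B\mu_i)$. Lemma 6(b) therefore gives
$$P(X_i\setminus A_i,U)\le B\mu_iF(U)/C.$$
Integrate and sum over $i$.

**(c)** Consider only the particles whose ancestry obeys the controller and is not stopped. For such a particle $\pi=(A,\mu,d)$, let $\theta$ be the probability that a trajectory with its history finishes unstopped with $A_j\cap U\ne\emptyset$. Call $v(\pi)=\theta/\mu$ its *value*. The stopping rule gives
$$v(\pi)\le P(A,U)/\mu\le\tau.$$
Let $T_i$ be the total value in layer $i$. Then $T_j=W^\circ$.

The children of $\pi$ have expected total value $v(\pi)$. Suppose that they arise from the set $X'$ with rate $\mu'$. There are at most $\mu'/\mu+1$ of them. By Lemma 6(a) and the stopping rule, their total value is at most
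$$\frac{P(X',U)}{\mu}+\frac{P(X',U)}{\mu'}\le2\tau+\tau.$$
Its variance is thus at most $3\tau v(\pi)$. Different particles use independent randomness. So $(T_i)$ is a martingale, and each increment has variance at most $3\tau\,\mathbb E\,T_i\le3\tau\Phi(U)$.

At a start arrival, only the rounding is random. It contributes variance at most $(\mu/\nu)(\theta/\mu)^2\le\tau\theta/\nu$. These contributions sum to at most $\tau\Phi(U)$. The total variance is at most $(3k+1)\tau\Phi(U)$.

**(d)** By Lemma 6(c) and balance,
$$P(X,U)\le\sum_{u\in U}\frac{G(X)}{G(u)}\le n^2B\,G(X)F(U).$$
If the guide does not err on $X$, it follows that
$$P(X,U)/\tau\le10^4kHn^2B^2\,\hat G(X)\le D^L\hat G(X).$$
The controller either meets its demand or selects gear $L$. Both cases give the claim. ∎

## B Section 3.3: Proof of Theorem 10 (Coverage)

Write $\Phi=\Phi(U)$. Take $\tau=\Phi/(10^4k)$ and demands $z_i=P(X_i,U)/\tau$. This controller is used only in the analysis. By Lemma 9(d), we need to stop only when the guide errs.

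Realize a trajectory inside one world. Each $X_i$ is then an offshoot of its start set. Moreover, $P(X_i,U)$ is the conditional probability that $X_i$ reaches $U$ in this world. A trajectory is stopped at most once, so
$$\Lambda\le\sum\Delta(X,U)/\nu\le\Phi/100.$$

By (2), $\int z_t\le10^4k$. Lemma 9(a) gives
$$M_i\le2B^2+10^4k(k+1)DB^2\le3\cdot10^4k^2DB^2.$$
Since $F(U)\le H\Phi$, the pruning term in Lemma 9(b) is at most
$$6\cdot10^4k^3DB^3H\,\Phi/C\le\Phi/100.$$

By Lemma 9(c), the standard deviation of $W^\circ$ is at most $\Phi/50$. Hence $\mathbb E|W^\circ-\Phi|\le\Phi/25$. Markov's inequality gives $\mathbb P[W^\circ<\Phi/2]\le0.08$. Finally, $W(U)\ge W^\circ$. ∎

## C Section 4.2: Proof of Theorem 12 (Guide)

We compute node scores $f_t$ and $g_t$ that are $B_0$-close to $r_t$ and $G_t$, respectively, where
$$\beta_t(w)=\frac1{nB_0f_t(w)},\qquad G_t(A)=\sum_{w\in V_k}\beta_t(w)P_t(A,w).$$
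We start with $f_0\equiv1$, which is exact. For the moment, regard all required scores as fixed and accurate. We construct a *chain* of oracles for $G_0,r_1,G_1,\dots,r_k,G_k$.

*The oracle for $G_0$.* Each $w\in V_k$ draws a unit exponential $\xi_w$. Propagate the maximum of $\beta_0(w)/\xi_w$ backwards through network 0. The maximum over a set $A$ is distributed as $G_0(A)/\xi$. The median of $J$ repetitions is $B_0$-close to $G_0(A)$ except with probability $e^{-J/8}$.

*From $G_{t-1}$ to $r_t$.* Use network $t$, source weight 1, sink weights $\beta_{t-1}$, and scores $f_{t-1}$. By (4), these scores are $2B_0$-close to $r_t$. Also,
$$\sum_w\beta_{t-1}(w)r_t(w)\le1,\qquad F(u)G(u)\ge r_t(u)\beta_{t-1}(\bar u)\ge\frac1{2nB_0^2}.$$
So the instance is balanced. Its function $G$ is 2-close to $G_{t-1}$, so the previous oracle serves as its guide. Apply Proposition 11.

*From $r_t$ to $G_t$.* Reverse network $t$. Use start weights $\beta_t$, final weight 1 on $s$, and scores $g_{t-1}$. We have
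$$\beta_t/\beta_{t-1}=f_{t-1}/f_t\in[B_0^{-2},\,2B_0^2].$$
Together with (4), this shows that $g_{t-1}$ is $2B_0^3$-close to $G_t$. Furthermore,
$$\sum_w\beta_t(w)r_t(w)\le1,\qquad G_t(u)r_t(u)\ge\beta_t(\bar u)r_t(u)\ge\frac1{nB_0^2}.$$
So this instance is also balanced. Apply Proposition 11 with the oracle for $r_t$ as guide.

By induction, every oracle in the chain fails on a fixed set with probability at most
$$(101\,n^{k+1})^{2k}e^{-J/8}\le\delta_*.$$

*Obtaining the scores.* Compute $g_0,f_1,g_1,\dots,f_k$ in this order. For each of them, build a **fresh** chain up to the corresponding oracle and query all singletons. That chain needs only scores that are already fixed. Its randomness is therefore independent of those scores, as (3) requires.

Some score is inaccurate with probability at most $2kn\delta_*\le0.01$. Finally, build one more fresh chain up to $G_k$. Return $\beta_k$, $f_k$, and the last oracle. The inequalities above show that this instance is balanced.

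*Time.* Up to logarithmic factors, a particle costs $O(J+L)$ operations for each of its nodes and each edge leaving them. By Lemma 8, one run with accurate scores has expected cost $O(n(J+L)KCB)$, up to the same factors, whatever its guide is. There are $O(k^2J)$ runs. ∎

## D Section 5: Proof of Theorem 13 (Accuracy)

Fix $w$, and write $r=r(w)$ and $\tau=\tau_w$. Since $f(w)$ is $B$-close to $r$,
$$\frac{\varepsilon^2r}{10^4kB^2}\le\tau\le\frac{\varepsilon^2r}{10^4k},\qquad\gamma\tau\ge\frac rH.\tag{5}$$

First fix the guide. The pilots of different arrivals then use independent randomness, so Lemma 9 applies to the controller of $w$.

Call a set $X$ *faulty* if the guide errs on it or if $\Delta(X,w)>P(X,w)/100$. In both cases, $P(X,w)\le100\,\Delta(X,w)$. For the analysis, stop a trajectory if $X_i$ is faulty or if $\mu_i<P(X_i,w)/\tau$.

*Loss from faulty sets.* Realize the trajectory in one world. Every offshoot of $X_i$ is an offshoot of $\{s\}$, and the trajectory is stopped at most once. So these stops contribute at most $100\,\Delta(s,w)$ to $\Lambda$.

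*Loss from low rates.* The initial demand is at least $r/\tau$. By Lemma 9(d), a non-faulty start is not stopped.

Consider a later non-faulty arrival $(X,\nu,d)$ on an unstopped trajectory. Its pilots have $\Phi=P(X,w)/\nu$. There are two cases.

- If $\Phi\le\gamma\tau$, the demand is at least $\nu\gamma\ge P(X,w)/\tau$.
- If $\Phi>\gamma\tau$, then $\Phi\ge r/H$ by (5). The guide did not err on the preceding set, so Lemma 6(a) gives $\Gamma=G(X)/\nu\le2B$. Theorem 10 therefore applies to each pilot. Except with probability $e^{-J/8}$, we have $Y(w)\ge\Phi/2$, and the demand is again at least $P(X,w)/\tau$.

By Lemma 9(d) and (2), low rates contribute at most $ke^{-J/8}r\le\varepsilon r/100$ to $\Lambda$.

*Loss from pruning.* The median of nonnegative numbers is at most twice their average. Lemma 8 thus gives $\mathbb E\,Y(w)\le2K\,P(X,w)/\nu$. Hence
$$\int z_0\le B^2r/\tau,\qquad\int z_i\le4Kr/\tau+\gamma M_{i-1}\quad(i\ge1).$$
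Let $M=\max_iM_i$, which is finite. Since $4K\le B^2$, Lemma 9(a) gives
$$M\le B+DB^2\big((k+1)B^2r/\tau+k\gamma M\big).$$
The coefficient of $M$ on the right is $1/2$. With (5), we obtain $M\le5\cdot10^4k^2DB^6\varepsilon^{-2}$. The pruning term in Lemma 9(b) is therefore at most
$$(k+1)BMr/C\le\varepsilon r/100.$$

*Combining the bounds.* Now average over the guide. By (3), the loss from faulty sets has expectation at most $100n^{k+1}\delta_*r\le\varepsilon r/100$. The three losses give
$$r-\mathbb E\,W^\circ\le0.03\,\varepsilon r.$$
For every fixed guide, $\mathbb E\,W^\circ\le r$. By Lemma 9(c) and (5), its standard deviation is at most $0.02\,\varepsilon r$. Thus $\mathbb E|W^\circ-r|\le0.05\,\varepsilon r$.

The algorithm does not stop trajectories, so $\hat r(w)\ge W^\circ$. The controller selects exactly one gear at every arrival, so (1) and (2) give $\mathbb E\,\hat r(w)\le r$. Hence $\mathbb E(\hat r(w)-W^\circ)\le0.03\,\varepsilon r$. Adding the two bounds proves the accuracy claim.

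*Time.* Fix a layer $i$ and a node $u$ in that layer or a later one. Summing (1) and (2) over gear sequences shows that the main arrivals of layer $i$ satisfy
$$\mathbb E\sum P(X,u)/\nu\le K\,r(u).$$
By Lemma 8, the expected number of pilot particles containing $u$, over all pilots, is at most $kJK^2CB$.

The nonzero values $Y(w)$ are obtained by scanning the last-layer particles of the pilots. For each node $w$ in a last-layer main particle, checking the controller takes $k$ table lookups and $O(kL)$ further operations. With the cost per particle from Appendix C, the total expected time is at most $nC\,k^{O(L)}\operatorname{polylog}(n/\varepsilon)$. ∎
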